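# The Exact Order of Complexity of the Simple Sufficient Descent Method on Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

The simple sufficient descent method of Zhang, Xiao, and Zhou is known to satisfy $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We leave the method unchanged and keep the bounded level set. For every fixed dimension $n$ and every order of Hölder smoothness $p\ge2$, we determine the worst-case number of iterations with $\|g_k\|>\epsilon$. Its exact order is $\epsilon^{-2}$ for $p<n$, $\epsilon^{-2}/\log^n(1/\epsilon)$ for $p=n$, and $\epsilon^{-1-(n-1)/(p-1)}$ for $p>n$. Neither convexity nor a Łojasiewicz inequality is assumed. We also show that $g_k\to0$ when the gradient is merely continuous.

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is continuously differentiable and may be nonconvex. Write $g=\nabla f$, $g_k=g(x_k)$, and $f_k=f(x_k)$. A line search method for (1.1) has the form

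$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

with steplength $\alpha_k>0$ and direction $d_k$.

Hager and Zhang [1], Zhang et al. [2], and Cheng [3] designed conjugate gradient directions that give sufficient descent regardless of the line search. An et al. [4] obtained the identity $g_k^\top d_k=-\|g_k\|^2$ from an arbitrary vector $\overline d_k$ by setting

$$d_k=-g_k+\lambda_k\left(I-\frac{g_kg_k^\top}{\|g_k\|^2}\right)\overline d_k. \tag{1.3}$$

Zhang, Xiao, and Zhou [5] combined the choice $\lambda_k=1$, $\overline d_k=g_{k-1}$ with the line search of Grippo and Lucidi [6]. They called the result the simple sufficient descent (SSD) method. Their main theorem states that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz continuous.

More is known for related methods. Steepest descent and gradient-related line search methods reach $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations [7, 8]. For a fixed function, Gratton et al. [9] refined this to $o(\epsilon^{-2})$. Cartis et al. [10] showed that the exponent 2 cannot be lowered for steepest descent, but the iterates in their example are unbounded. Under a Kurdyka–Łojasiewicz inequality, bounded descent sequences have finite length [11, 12]. However, this inequality can fail even for $C^\infty$ functions.

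Higher smoothness is usually exploited by changing the algorithm. Acceleration gives the orders $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$, up to logarithms, for Lipschitz second and third derivatives, respectively [13]. He and Jiang [14] recently obtained the first of these with long gradient steps. No deterministic first-order method has a dimension-free bound better than $\epsilon^{-8/5}$, however smooth $f$ is [15]; see [16] for sharper bounds. In very low dimension, methods that search over grids improve on $\epsilon^{-2}$ [17, 18]. For Lipschitz gradients on the whole space and $n\ge6$, no method improves the exponent [19].

In this paper, we ask what the unmodified SSD method achieves on a bounded level set. Let $N(\epsilon)$ be the total number of indices $k$ with $\|g_k\|>\epsilon$. It bounds the first index at which $\|g_k\|\le\epsilon$. Let $p\ge2$ be the order of smoothness, so that $p=2$ means a Lipschitz gradient and $p=3$ a Lipschitz Hessian. For fixed $n$, we prove that the worst-case order of $N(\epsilon)$ is exactly

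$$T_{n,p}(\epsilon)=\begin{cases}\epsilon^{-2},&p<n,\\[2pt] \epsilon^{-2}\big(\log(1/\epsilon)\big)^{-n},&p=n,\\[2pt] \epsilon^{-1-(n-1)/(p-1)},&p>n.\end{cases} \tag{1.4}$$

In particular, $\sum\|g_k\|^{q}<\infty$ for every $q>1$ and every $C^\infty$ function with a bounded level set. For a fixed problem with $p>2$, the dimension in the upper bound can be replaced by any $m\ge1$ that bounds the nullity of the Hessian at the cluster points. The upper bounds also apply to steepest descent and other standard monotone methods.

The idea is that each iteration with a small gradient uses up a near-critical value of $f$. For $p>n$, these values are counted by Yomdin's quantitative Sard theorem [20, 21]. For $p=n$ that count gives no gain, although Bates [22] proved that the critical values still have measure zero. We prove a sharp quantitative estimate for this case, for which we know no earlier source. The matching examples combine the idea of Whitney's counterexample to Sard's theorem [23] with a winding valley, a device used for lower bounds in [17].

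Section 2 records the properties of the direction. Section 3 states the algorithm and proves convergence and the upper bounds. Section 4 gives the examples, and Section 5 contains final remarks. The norm $\|\cdot\|$ is Euclidean, $|E|$ is the volume of $E$, and $\#E$ is its cardinality. The positive constants $c$ and $C$ may change from line to line.

## 2. Search Direction

For $g_k\ne0$, the SSD direction is

$$d_k=-g_k+e_k,\qquad e_k=H_kg_{k-1},\qquad H_k=I-\frac{g_kg_k^\top}{\|g_k\|^2}. \tag{2.1}$$

We put $x_{-1}=x_0$, so that (2.1) gives $d_0=-g_0$. Since $H_k$ is an orthogonal projection and $H_kg_k=0$, we have

$$g_k^\top d_k=-\|g_k\|^2,\qquad \|e_k\|\le\min\{\|g_{k-1}\|,\ \|g_k-g_{k-1}\|\}. \tag{2.2}$$

Moreover, $\|g_k\|\le\|d_k\|\le\|g_k\|+\|e_k\|$. Therefore

$$\frac{\|g_k\|^2}{\|d_k\|}\ge\|g_k\|-\|g_k-g_{k-1}\|. \tag{2.3}$$

This inequality will take the place of the usual angle condition.

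## 3. Sufficient Descent Method

Fix $\beta>0$ and $\delta,\rho\in(0,1)$. The line search selects the largest $\alpha_k\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)-\delta\alpha_k^2\|d_k\|^2. \tag{3.1}$$

By (2.2), all sufficiently small steplengths satisfy (3.1). Starting the trials at $\beta\rho$ would only rename $\beta$.

*Algorithm 3.1* (SSD [5]).

*Step 1.* Choose $x_0\in\mathbb R^n$, and put $k=0$.

*Step 2.* Terminate if $g_k=0$.

*Step 3.* Form $d_k$ from (2.1), and select $\alpha_k$ by the line search (3.1).

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

If the algorithm terminates, we continue the sequence as a constant one. We write $\sigma_k=\|x_{k+1}-x_k\|$, so $\sigma_{-1}=0$.

For real $p\ge2$, write $p=l+\nu$ with $l$ an integer and $0<\nu\le1$. Let $\|f\|_{p,K}$ be the $C^{l,\nu}$ norm on $K$. This is the least common bound for the partial derivatives of orders $0,\dots,l$ and for the $\nu$-Hölder constants of those of order $l$.

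*Assumption 3.2.* The function $f$ is $C^1$, and $\mathcal F=\{x: f(x)\le f(x_0)\}$ lies in the interior of $Q=[-R,R]^n$.

*Assumption 3.3.* For some $p\ge2$ and $L>0$, we have $\|f\|_{p,Q}\le L$.

The hypotheses of [5] imply both assumptions, with $p=2$ and suitable $R$ and $L$. We begin by bounding the gradient in terms of two consecutive steps.

**Lemma 3.4.** *Suppose that Assumption 3.2 holds, and let $\omega$ be the modulus of continuity of $g$ on $Q$. Then Algorithm 3.1 satisfies*

$$\|g_k\|\le\omega(\sigma_{k-1})+\omega(\sigma_k/\rho)+\max\{1/\beta,\ \delta/\rho\}\,\sigma_k. \tag{3.2}$$

*Proof.* We may assume $g_k\ne0$.

*Case 1.* If $\alpha_k=\beta$, then $\|g_k\|\le\|d_k\|=\sigma_k/\beta$.

*Case 2.* If $\alpha_k<\beta$, let $t$ be the infimum of the positive steplengths that violate (3.1). Then $0<t\le\alpha_k/\rho$, equality holds in (3.1) at $t$, and the segment from $x_k$ to $x_k+td_k$ lies in $\mathcal F$. By the mean value theorem, $g(\xi)^\top d_k=-\delta t\|d_k\|^2$ at some point $\xi$ of this segment. Hence

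$$\|g_k\|^2=(g(\xi)-g_k)^\top d_k+\delta t\|d_k\|^2\le\big(\omega(\sigma_k/\rho)+\delta\sigma_k/\rho\big)\|d_k\|. \tag{3.3}$$

Dividing by $\|d_k\|$ and using (2.3) proves (3.2). □

**Theorem 3.5.** *Under Assumption 3.2, Algorithm 3.1 satisfies $\lim_{k\to\infty}\|g_k\|=0$. If Assumption 3.3 also holds, then*

$$f_{k-1}-f_{k+1}\ge a\|g_k\|^2\qquad(k\ge0), \tag{3.4}$$

*where $a>0$ depends only on $n,L,\beta,\delta,\rho$. In that case $\sum\|g_k\|^2\le4L/a$.*

*Proof.* Since $f$ is bounded on $Q$, (3.1) gives $\sum\sigma_k^2<\infty$. Thus the right side of (3.2) tends to zero.

Under Assumption 3.3 we have $\omega(t)\le nLt$. Then (3.2) and (3.1) give

$$\|g_k\|^2\le C(\sigma_{k-1}^2+\sigma_k^2)\le C\delta^{-1}(f_{k-1}-f_{k+1}).$$

This is (3.4), and summation gives the last claim. □

To go below the order $\epsilon^{-2}$, we must count well-separated values of a function at points where its gradient is small. The next lemma is the source of the logarithm in (1.4).

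**Lemma 3.6.** *Let $m\ge2$ and $J\ge1$ be integers, let $K\subset\mathbb R^m$ be a closed cube of side $2^J$, and let $G\in C^1(K)$. Suppose that $X\subset K$ satisfies*

$$\begin{aligned}\|\nabla G(z)\|&\le(1+\|z-x\|)^{m-1}&&(z\in K,\ x\in X),\\ |G(x)-G(y)|&\ge1&&(x,y\in X,\ x\ne y).\end{aligned} \tag{3.5}$$

*Then $\#X\le C\,2^{mJ}J^{-m}$, where $C$ depends only on $m$.*

*Proof.* For $J\ge0$, let $A(J)$ be the largest possible density $\#X/|K|$. On a unit cube with $X\neq\emptyset$, the oscillation of $G$ is at most a constant, so $A(0)<\infty$. The conditions (3.5) pass to subcubes, so $A$ is nonincreasing. We claim that, for $J\ge J_0(m)$,

$$A(2J)\ge J^{-m}\quad\Longrightarrow\quad J\,A(2J)^{2+1/m}\le C\,A(J)^2. \tag{3.6}$$

Put $h=2^J$. Take $K,G,X$ with side $h^2$ and density $\theta=A(2J)\ge J^{-m}$, and fix nested dyadic partitions of $K$. The function $D(z)=1+\operatorname{dist}(z,X)$ is 1-Lipschitz, and $\|\nabla G\|\le D^{m-1}$. For each power of two $r\in[h^{3/2},h^2]$, define

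$$s=\theta^{1/m}r,\qquad \phi_r(z)=\begin{cases}(D(z)/s)^{m-1},&D(z)\le s,\\0,&D(z)>s.\end{cases}$$

There are at least $J/2$ such $r$. Summing a geometric series gives

$$\sum_r\phi_r(z)\le2. \tag{3.7}$$

Since $s\ge h^{3/2}/J$, we can choose $J_0$ so that

$$s^m\ge4,\qquad 1+\sqrt m\,h\le s/2,\qquad (1+\sqrt m\,h)^m\le s^m/32. \tag{3.8}$$

Fix $r$. Call an ordered pair $(x,y)\in X^2$ *good* if its points lie in the same dyadic cube of side $r$ and $|G(x)-G(y)|>s^m/8$. By the Cauchy–Schwarz inequality, at least $(\#X)^2r^m/|K|=s^m\,\#X$ ordered pairs share a cube. For each $x$, at most $s^m/4+1\le s^m/2$ points $y$ satisfy $|G(x)-G(y)|\le s^m/8$. Hence the number of good pairs is at least

$$\tfrac12s^m\,\#X=\tfrac12\theta^2r^m|K|. \tag{3.9}$$

Let $K_x$ be the dyadic cube of side $h$ that contains $x$. For a good pair, take any $x'\in K_x$ and $y'\in K_y$. By (3.5) and (3.8),

$$D(x')\le s/2,\qquad |G(x')-G(y')|\ge s^m/16.$$

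If $D\le s$ on the segment $[x',y']$, then $\phi_r\ge s^{1-m}\|\nabla G\|$ there, so the line integral of $\phi_r$ is at least $s/16$. Otherwise, $s/2\le D\le s$ on a subsegment of length at least $s/2$, and the line integral is at least $2^{-m}s$. The segment has length at most $\sqrt m\,r$. In both cases, therefore,

$$\int_0^1\phi_r\big((1-\mu)x'+\mu y'\big)\,d\mu\ge c\,\theta^{1/m}. \tag{3.10}$$

Average (3.10) over $K_x\times K_y$, and sum over the good pairs. The definition of $A(J)$ gives $\sum_{x\in X}\mathbf 1_{K_x}/|K_x|\le A(J)$. With $B$ ranging over the dyadic cubes of side $r$, (3.9) yields

$$\begin{aligned}c\,\theta^{2+1/m}r^m|K|&\le A(J)^2\sum_B\int_0^1\!\!\int_B\!\int_B\phi_r\big((1-\mu)x'+\mu y'\big)\,dx'\,dy'\,d\mu\\&\le2^mr^mA(J)^2\int_K\phi_r.\end{aligned}$$

For the last inequality, change variables in $x'$ when $\mu\le1/2$, and in $y'$ otherwise. Now divide by $r^m$, sum over $r$, and use (3.7). This proves (3.6).

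Finally, put $b(J)=J^mA(J)$. By (3.6),

$$b(2J)\le\max\{2^m,\ C\,b(J)^{2m/(2m+1)}\}.$$

The exponent is less than one, so $b$ is bounded on $J_0,2J_0,4J_0,\dots$. Since $A$ is nonincreasing, $b$ is bounded for all $J$. □

We also use two known facts about a real polynomial $P$ of degree at most $d$ on $\mathbb R^m$.

(i) *Yomdin's theorem* [20, 21]. If $B$ is a ball of radius $r$ and $t>0$, then $\{P(x):x\in B,\ \|\nabla P(x)\|\le t\}$ can be covered by $C(m,d)$ intervals of length $tr$.

(ii) *The Remez inequality of Brudnyi and Ganzburg* [24]. If $B$ is a convex body and $E\subset B$ has positive measure, then $\sup_B|P|\le(4m|B|/|E|)^d\sup_E|P|$.

**Lemma 3.7.** *Let $K\subset\mathbb R^m$ be a closed cube, and let $p\ge2$, $\|F\|_{p,K}\le L$, and $0<t\le1/2$. Suppose that $\|\nabla F\|\le Lt$ on a set $Y\subset K$, and that the values of $F$ at distinct points of $Y$ differ by at least $t^2$. Then*

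$$\#Y\le C\,T_{m,p}(t), \tag{3.11}$$

*where $C$ depends only on $m,p,L$, and the side of $K$.*

*Proof.* After rescaling and enlarging $L$, we may take $K=[0,1]^m$. Since $|F|\le L$, we have $\#Y\le Ct^{-2}$. This settles the case $p<m$ and allows us to assume that $t$ is small.

We first follow Yomdin's approximation argument. Let $w$ be an integer power of two with $w\le t^{1/(p-1)}<2w$. Divide $K$ into *cells* of side $w$. On each cell, the Taylor polynomial of degree $l$ at its center approximates $F$ within $Cw^p$, and its gradient approximates $\nabla F$ within $Cw^{p-1}$. By (i), the values of $F$ at the points of $Y$ in the cell lie in $C$ intervals of length $Cw^p$. Since $p\ge2$, we have $w^p\ge ct^2$. Hence

$$\#(Y\cap\text{cell})\le Cw^pt^{-2}. \tag{3.12}$$

*Case 1.* If $p>m$, summation over the $w^{-m}$ cells gives (3.11).

*Case 2.* Let $p=m$, so that $m\ge2$ and $l=m-1$. Choose an integer power of two $v$ with

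$$w^{1/(2m-2)}\le v<2w^{1/(2m-2)},$$

and put $u=v^2$. Then $u\ge u^{m-1}\ge w\ge ct$ and $v^m\ge ct^2$. Group the cells into *blocks* of side $u$. For each block, let $P$ be the Taylor polynomial of degree $m-1$ at its center. Call the block *flat* if $\|\nabla P\|\le u^{m-1}/v$ throughout it.

On a cell that meets $Y$, we have $\|\nabla F\|\le Cw$, and so $\|\nabla P\|\le Cu^{m-1}$. If the block is not flat, some first partial derivative of $P$ exceeds $u^{m-1}/(v\sqrt m)$ in absolute value somewhere in the block. Apply (ii) to this derivative with $d=m$. It follows that the cells meeting $Y$ fill at most a fraction $Cv^{1/m}$ of the block. By (3.12), the blocks that are not flat contain at most $Cv^{1/m}t^{-2}$ points of $Y$ altogether. This is at most $CT_{m,m}(t)$, because $v$ is comparable to a positive power of $t$.

Now let $y$ lie in a flat block. By scaling and the equivalence of norms on polynomials, the derivatives of $\nabla P$ of order $j$ at $y$ are bounded by

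$$Cu^{m-1-j}/v\le Cv^{m-1-j}\qquad(0\le j\le m-2).$$

Taylor's theorem also gives $\|\nabla F(z)-\nabla P(z)\|\le C(u+\|z-y\|)^{m-1}$ on $K$. Expanding $\nabla P$ about $y$, we obtain

$$\|\nabla F(z)\|\le C_1(v+\|z-y\|)^{m-1}\qquad(z\in K).$$

Order the points of $Y$ in flat blocks by their values, and keep every $\lceil C_1v^m/t^2\rceil$th point, starting with the first. After division by $v$, the retained points satisfy (3.5) for $G(z)=F(vz)/(C_1v^m)$ on $[0,1/v]^m$. By Lemma 3.6, the flat blocks contain at most

$$C\,\frac{v^m}{t^2}\cdot\frac{v^{-m}}{\log^m(1/v)}\le C\,T_{m,m}(t)$$

points of $Y$. □

We can now prove the main upper bound.

**Theorem 3.8.** *Suppose that Assumptions 3.2 and 3.3 hold. Then Algorithm 3.1 satisfies*

$$N(\epsilon)\le C\,T_{n,p}(\epsilon)\qquad(0<\epsilon\le1/2), \tag{3.13}$$

*where $C$ depends only on $n,p,L,R,\beta,\delta,\rho$. A bound of the same form holds for the number of function evaluations needed to reach $\|g_k\|\le\epsilon$.*

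*Proof.* For $t=2^{-j}$ with $j\ge1$, let $k_1<k_2<\cdots$ be the elements of

$$I_t=\{k:\ t/2<\|g_k\|\le t\}.$$

Since $f_k$ is nonincreasing, (3.4) at the index $k_{i+1}$ gives

$$f_{k_i}-f_{k_{i+2}}\ge at^2/4. \tag{3.14}$$

Keeping every $2\lceil4/a\rceil$th index therefore leaves function values that are at least $t^2$ apart. Lemma 3.7, with $\max\{L,1\}$ in place of $L$, gives $\#I_t\le CT_{n,p}(t)$. The sum of these bounds over the dyadic $t>\epsilon$ is at most $CT_{n,p}(\epsilon)$. By Theorem 3.5, at most $16L/a$ indices have $\|g_k\|>1/2$. This proves (3.13).

If $\alpha_k<\beta$, then (3.3) gives $\alpha_k\ge c\|g_k\|^2/\|d_k\|^2$. Before the tolerance is reached, (2.2) gives $\|d_k\|/\|g_k\|\le2\|g_{k-1}\|/\epsilon$. Iteration $k$ thus needs at most $C(1+\log_2(\|g_{k-1}\|/\epsilon))$ trials. Since $g$ is bounded on $Q$, the total is at most

$$C\sum_{j\ge0}N(2^j\epsilon)\le CT_{n,p}(\epsilon).\qquad\square$$

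**Corollary 3.9.** *If $f$ is $C^\infty$ and $\mathcal F$ is bounded, then Algorithm 3.1 satisfies $\sum_k\|g_k\|^q<\infty$ for every $q>1$.*

*Proof.* Choose $p>n$ with $1+(n-1)/(p-1)<q$. Then $\sum_tt^q\,\#I_t$, taken over the dyadic $t\le1/2$, converges. □

For large problems, it is useful that only the degenerate directions affect the exponent.

**Theorem 3.10.** *Suppose that Assumptions 3.2 and 3.3 hold with $p>2$. Let $1\le m\le n$, and suppose that $\dim\ker\nabla^2f\le m$ at every cluster point of Algorithm 3.1. Then $N(\epsilon)=O(T_{m,p}(\epsilon))$ as $\epsilon\to0$, with a constant that may depend on $f$ and $x_0$.*

*Proof.* We may assume $m<n$, and we use the classical Lyapunov–Schmidt reduction. Let $\bar x$ be a cluster point. It is stationary by Theorem 3.5. Choose orthonormal coordinates $x=(u,y)\in\mathbb R^m\times\mathbb R^{n-m}$ in which $\nabla^2_{yy}f(\bar x)$ is invertible.

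By the implicit function theorem, the equation $\nabla_yf=0$ has near $\bar x$ a solution $y=\psi(u)$ of class $C^{l-1,\nu}$, defined on a small closed cube $K$. Put $F(u)=f(u,\psi(u))$. Then $\nabla F(u)=\nabla_uf(u,\psi(u))$, so $\|F\|_{p,K}<\infty$. In a small open neighborhood $U$ of $\bar x$, we have $\|y-\psi(u)\|\le C\|\nabla_yf(x)\|$. Consequently,

$$\|\nabla F(u)\|\le C\|g(x)\|,\qquad|F(u)-f(x)|\le C\|g(x)\|^2. \tag{3.15}$$

Consider the indices $k\in I_t$ with $x_k\in U$. By (3.14) and (3.15), we can retain a fixed fraction of them whose values of $F$ are at least $t^2$ apart. Lemma 3.7 shows that there are at most $CT_{m,p}(t)$ such indices.

The set of cluster points is compact. Finitely many neighborhoods $U$ cover it, and their union contains all but finitely many iterates. Summation over these neighborhoods and over $t$ finishes the proof. □

*Remark 3.11.* The bounds on $N(\epsilon)$ use only that $x_k\in\mathcal F$, that $f_k$ is nonincreasing, and that (3.4) holds. When $g$ is Lipschitz continuous on $\mathbb R^n$, these properties are standard for steepest descent with Armijo backtracking or exact line search. They are also standard for the Wolfe line search along directions satisfying a uniform angle condition. The same iteration bounds therefore hold for these methods.

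## 4. Worst-Case Examples

In this section, we show that (3.13) is sharp for all $n$ and $p$. We first construct a long curve in which points that are far apart along the curve are well separated in space. For $J\ge1$, put

$$\ell_j=\lceil2^{jn/p}\rceil,\qquad S=S_J=\sum_{j=0}^{J-1}2^{J-1-j}\ell_j. \tag{4.1}$$

Thus $S$ is comparable to $2^{nJ/p}$ if $p<n$, to $J2^J$ if $p=n$, and to $2^J$ if $p>n$.

**Lemma 4.1.** *There is a polygonal curve $\gamma:[0,M]\to[0,S]^n$, parametrized by arclength, with integer vertices and edges parallel to the axes, such that $M\ge2^{nJ}-1$ and*

$$|s-s'|\le C(t+t^p),\qquad t=\|\gamma(s)-\gamma(s')\|, \tag{4.2}$$

*for all $s,s'\in[0,M]$. The constant depends only on $n$ and $p$.*

*Proof.* List the points of $\{0,\dots,2^J-1\}^n$ in Hilbert order [25]. In this order, consecutive points are lattice neighbors, and the points of each dyadic subcube appear consecutively.

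Stretch every coordinate axis so that the gap between $i-1$ and $i$ has length $\ell_j$, where $2^j$ is the largest power of two dividing $i$. Call $j$ the *level* of the gap. The stretched cube has side $S$. Joining consecutive points gives $\gamma$, and $M\ge2^{nJ}-1$. Below, the sides of dyadic cubes are measured before stretching.

An edge across a gap of level $j$ joins two different dyadic cubes of side $2^j$. A dyadic cube of side $2^i$ therefore contains at most $2^{n(i-j)}$ such edges for each $j<i$. The part of $\gamma$ in this cube has length at most

$$\sum_{j<i}2^{n(i-j)}\ell_j\le C2^{ni}.$$

If this is the smallest dyadic cube containing two distinct vertices, then a gap of level $i-1$ separates them. Their distance is at least $2^{(i-1)n/p}$, which proves (4.2) for vertices.

For two points on the same edge, (4.2) is clear. Take points on different edges, at distance $t$. We claim that each is within $t$ of an endpoint of its own edge.

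*Case 1.* Suppose that the edges do not cross the same gap of the same coordinate. In the coordinate along which the first edge runs, the second point lies outside the open gap crossed by that edge. This proves the claim for the first point, and the argument for the second is the same.

*Case 2.* Suppose that both edges cross the same gap, of level $j$. At most one edge joins any two dyadic cubes of side $2^j$, since each cube is visited consecutively. The two edges thus join different pairs of cubes, so a gap of level at least $j$ separates them in another coordinate. Hence $t\ge\ell_j$, which is the length of both edges.

The two endpoints are at distance at most $3t$. The estimate for vertices now gives (4.2). □

We use Whitney's extension theorem in the following form [26, Chapter VI, Theorem 4]. Let $E\subset\mathbb R^n$ be closed, and let $F$ be smooth near $E$. Suppose that, for all $x,y\in E$ and all multi-indices with $|\mathbf i|\le l$, we have $|\partial^{\mathbf i}F(x)|\le A$ and

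$$\Big|\partial^{\mathbf i}F(x)-\sum_{|\mathbf j|\le l-|\mathbf i|}\partial^{\mathbf i+\mathbf j}F(y)\frac{(x-y)^{\mathbf j}}{\mathbf j!}\Big|\le A\|x-y\|^{p-|\mathbf i|}. \tag{4.3}$$

Then some function $\widetilde F$ with $\|\widetilde F\|_{p,\mathbb R^n}\le C(n,p)A$ agrees with $F$ on $E$, together with its derivatives up to order $l$.

**Theorem 4.2.** *Fix $n\ge1$, $p\ge2$, $L,R>0$, and the parameters $\beta,\delta,\rho$. There is $c>0$ with the following property. For every sufficiently small $\epsilon>0$, there exist $f$ and $x_0$ that satisfy Assumption 3.2 and $\|f\|_{p,\mathbb R^n}\le L$, and for which Algorithm 3.1 gives*

$$\|g_k\|>\epsilon\qquad\text{for all }\ 0\le k\le c\,T_{n,p}(\epsilon). \tag{4.4}$$

*Proof.* Take $\gamma$ from Lemma 4.1, with $J$ large. All constants below are independent of $J$.

We first round the corners. By (4.2), $\gamma$ is injective, so its corners are right angles. They occur at integer parameters. Let $\Gamma:[1,M-1]\to[0,S]^n$ be the convolution of $\gamma$ with a fixed smooth probability density supported in $[-\zeta,\zeta]$, where $\zeta<1/4$. Then $1/\sqrt2\le\|\Gamma'\|\le1$, and each higher derivative is bounded by a constant.

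For small $\zeta$, the curve $\Gamma$ also satisfies (4.2), with a larger constant. Indeed, suppose first that $|s-s'|\le1/2$. At most one corner affects the arc between these parameters, so $\|\Gamma(s)-\Gamma(s')\|\ge|s-s'|/\sqrt2$. If $|s-s'|>1/2$, then (4.2) gives $\|\gamma(s)-\gamma(s')\|\ge c$. Smoothing changes this distance by at most $2\zeta$, and we choose $\zeta\le c/4$.

Next we build a valley along $\Gamma$. For a small constant $\eta\in(0,1)$, use the tubular coordinates

$$z=\Gamma(s)+v,\qquad v\perp\Gamma'(s),\quad\|v\|<2\eta,\quad1<s<M-1.$$

These coordinates are unique. By (4.2), two representations have parameters within $C\eta$ of each other, and $(z-\Gamma(s))^\top\Gamma'(s)$ is strictly decreasing between them. By the implicit function theorem, $s(z)$ and $v(z)$ are smooth, their derivatives of each positive order are bounded by constants, and

$$\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-v^\top\Gamma''(s)},\qquad\nabla\|v\|^2=2v.$$

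Let $E$ be the compact tube given by $2\le s\le M-2$ and $\|v\|\le\eta$. A point at distance less than $\eta$ from $E$ also has tubular coordinates, obtained from its nearest point on $\Gamma$. Put $h=\|v\|^2-s$. Since $\nabla s\perp v$, for small $\eta$ we have

$$\tfrac12\le\|\nabla h\|\le C,\qquad v^\top\nabla h=2\|v\|^2. \tag{4.5}$$

The function $h$ satisfies (4.3) on $E$ with a constant $A$. For $\|x-y\|<\eta$, this is Taylor's theorem. For $\|x-y\|\ge\eta$, (4.2) gives $|h(x)-h(y)|\le C\|x-y\|^p$. Every other term in (4.3) contains a bounded derivative of positive order, and so is at most $C\|x-y\|^{p-|\mathbf i|}$. Also, (4.2) gives $M\le CS^p$, so $|h|\le CS^p$.

Put $w=R/(4S)$, which is at most one for large $J$. Then $wE\subset[-R/2,R/2]^n$. On $wE$, the function $F(x)=w^ph(x/w)$ satisfies (4.3) with the same constant, and its derivatives of orders $0,\dots,l$ are bounded by a constant. Let $\widetilde F$ be its extension, with $\|\widetilde F\|_{p,\mathbb R^n}\le C_2$.

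Fix a smooth function $\chi$ that equals zero on $[-R/2,R/2]^n$ and one outside $(-R,R)^n$. Define

$$f=\kappa(\widetilde F+3C_2\chi),\qquad x_0=w\Gamma(M/2). \tag{4.6}$$

For a small constant $\kappa>0$, we have $\|f\|_{p,\mathbb R^n}\le L$. Outside $(-R,R)^n$, we have $f\ge2\kappa C_2>f(x_0)$. Thus Assumption 3.2 holds.

It remains to follow the iterates. Put $z_k=x_k/w$ and $\tau=\beta\kappa w^{p-2}\le\beta\kappa$. Suppose that $z_0,\dots,z_k\in E$. Then $g_k=\kappa w^{p-1}\nabla h(z_k)$, and

$$z_{k+1}=z_k+\tau_k\big(-\nabla h(z_k)+\hat e_k\big),\qquad0<\tau_k=\alpha_k\kappa w^{p-2}\le\tau,$$

where $\hat e_k=e_k/(\kappa w^{p-1})$. The first bound on $e_k$ in (2.2) gives $\|z_{j+1}-z_j\|\le C\tau_j<\eta$ for $j\le k$, provided that $\kappa$ is small. The second bound then gives $\|\hat e_k\|\le C\tau$. By Taylor's theorem and (4.5),

$$\|v(z_{k+1})\|^2\le(1-4\tau_k)\|v(z_k)\|^2+C\tau\tau_k,\qquad|s(z_{k+1})-s(z_k)|\le C\tau.$$

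Here $C$ does not depend on $\kappa$. Fix $\kappa$ so small that also $4\beta\kappa\le1$ and $C\beta\kappa\le4\eta^2$. Then $\|v(z_{k+1})\|\le\eta$. By induction, $z_k\in E$ for all $k\le(M/2-2)/(C\tau)$. Hence

$$\|g_k\|\ge\tfrac12\kappa w^{p-1}\qquad\text{for all }\ k\le c\,2^{nJ}S^{p-2}. \tag{4.7}$$

Choose the largest $J$ for which $\kappa w^{p-1}/2>\epsilon$. Since $S_{J+1}\le CS_J$, the side $S$ is comparable to $\epsilon^{-1/(p-1)}$. By (4.1), $2^{nJ}$ is comparable to $S^p$ if $p<n$, to $(S/\log S)^n$ if $p=n$, and to $S^n$ if $p>n$. Substitution into (4.7) gives (4.4). □

The proof uses only (2.2) and $0<\alpha_k\le\beta$, so it also covers steepest descent with bounded steplengths. Together, Theorems 3.8 and 4.2 show that both $N(\epsilon)$ and the first index with $\|g_k\|\le\epsilon$ have worst-case order $T_{n,p}(\epsilon)$. Table 1 lists some cases. Its first row corresponds to the hypotheses of [5].

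**Table 1:** Exact worst-case orders for the SSD method, with $\Lambda=\log(1/\epsilon)$.

| Lipschitz derivative | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|---|
| First ($p=2$) | $\epsilon^{-1}$ | $\epsilon^{-2}\Lambda^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Second ($p=3$) | $\epsilon^{-1}$ | $\epsilon^{-3/2}$ | $\epsilon^{-2}\Lambda^{-3}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Third ($p=4$) | $\epsilon^{-1}$ | $\epsilon^{-4/3}$ | $\epsilon^{-5/3}$ | $\epsilon^{-2}\Lambda^{-4}$ | $\epsilon^{-2}$ |

## 5. Concluding Remarks

On a bounded level set, the gradients of the SSD method tend to zero for every $C^1$ function. For smoothness of order $p\ge2$, the worst-case complexity has the exact order (1.4). The method therefore benefits from higher smoothness without knowing $p$ or using higher derivatives, and the gain over $\epsilon^{-2}$ begins precisely at $p=n$.

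Our constants depend on $n$ and $p$ and may be large, so there is no conflict with the dimension-free lower bounds of [15, 16]. The examples of Section 4 depend on $\epsilon$, which is consistent with the $o(\epsilon^{-2})$ estimate of [9] for a fixed function. They also rely on bounded steplengths and are not lower bounds for all first-order methods. We leave open the exact order when the first trial step is allowed to grow, and the exact order for Hölder continuous gradients, that is, for $1<p<2$.
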